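# TWO MASKS SUFFICE: WHY EXACT MEAN WORK DOES NOT SETTLE COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner can know the expected cost of every feasible preparation and still be exponentially less likely to meet a deadline than one who knows the update law. This is the central theorem of *Banking Expiring Compute* (Anonymous, 2026, Theorem 2). We give a short, self-contained proof of the whole statement, with the same budgets and exponents. Each of our laws is a fair coin between two change masks. One mask defeats every preparation at the relevant deadlines and serves only to equalize the means. The other reduces completion to the overlap of two sets. The separation improves by a factor of two, and one history recovers an optimal preparation with certainty. A short adaptation proves the theorem for the original laws as well. We also derive that paper's sample-complexity upper bound by direct counting.

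## 1 INTRODUCTION

Spare computation can be spent on intermediate results that a later request may reuse. Some inputs will change in the meantime, and the results depending on them will be lost. When the request has a hard work limit, *is the mean cost of each option enough to choose well?*

Anonymous (2026) shows that it is not. There are update laws with identical means for which a mean-only decision almost never meets a tight deadline, while an informed decision meets it half the time. At a somewhat later deadline, a decision made without any information is almost optimal. The existing proof computes each plan's work distribution, writes the minimax value as a hypergeometric mixture of binomial tails, and bounds that mixture through a subset expansion. A collision estimate then handles learning from histories.

Most of this calculation comes from randomness that the theorem does not need. Hide a set $K$ containing a quarter of the candidate inputs, and let a fair coin decide whether $K$ or its complement changes. Each candidate changes with probability one half, so the means reveal nothing. The complement is too large for any plan to survive, so completion depends only on avoiding $K$. A single observation reveals $K$.

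Section 3 turns this description into a complete proof. Section 4 treats the original laws, so the simplification does not depend on changing the example. Section 5 gives a separate short proof of the learning bound.

## 2 RELATED WORK

**The separation and its ingredients.** The model and both theorems are due to Anonymous (2026), whose proofs are the only earlier ones we know. We keep that paper's layout of candidates, separators and a stable suffix. We also keep its reduction of plans to selections (its Lemma A.1), which we prove again from one identity. Its minimax argument, which we reuse, is the familiar averaging over a prior (Yao, 1977). Laws on two complementary sets appear in its Proposition I.1, as a four-item example with a factor-two gap. Our contribution is to show that *unequal* complementary sets give the entire exponential transition.

**Decisions from summaries.** Marginals can be a poor guide to stochastic optimization (Agrawal et al., 2012; Cameron et al., 2022). Cristi et al. (2026) show that even all moments can be insufficient for inventory, pricing and selection problems. We use none of these results.

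**Sampling without replacement.** The relative-entropy bound for hypergeometric tails is due to Hoeffding (1963). Chvátal (1979) proved it by a subset expansion; see also Mulzer (2018, Section 5.2). We instead average over independent blocks, in the spirit of Hoeffding's treatment of U-statistics, and apply the usual Chernoff argument. We claim no novelty for the tail bound.

## 3 WHAT DO EXACT MEANS LEAVE UNDECIDED?

**Execution and budgets.** A *plan* $\pi=(T,A)$ consists of a full binary tree $T$, whose leaves are the inputs $1,\dots,m$ in order, and a bank $A$ of its nodes, called *records*. Records may be nested. Each of the $n=2m-1$ nodes costs one unit to evaluate. Let $T_v$ be the node set of the subtree rooted at $v$, and let $I_v$ be its interval of inputs. The plan is *feasible* if $|A|\le M$ and its Build cost $|\bigcup_{v\in A}T_v|$ is at most $b=n-d$.

After the plan is fixed, a *mask* $J\subseteq[m]$ of changed inputs is drawn from an update law. A record $v$ is *valid* if $I_v\cap J=\varnothing$. Execution skips exactly the subtrees of valid records, so its work is

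$$C_\pi(J)=n-\Big|\bigcup_{v\in A\text{ valid}}T_v\Big|. \tag{1}$$

A *history* is an independent mask from the same law. A *mean-only procedure* knows the family of possible laws and $\mathbb E C_\pi$ for every feasible $\pi$. It may toss independent coins, and it returns a feasible plan $\widehat\pi$. Write

$$D(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad 0\ln0=0.$$

**Theorem 1** (Equal means and a deadline transition; Anonymous, 2026, Theorem 2)**.** *Let $g\ge2$ be an integer, and set $m=8g$, $M=g+1$, $b=9g-1$, $d=7g$. There is a family of laws $P_H$, $H\in\binom{[2g]}g$, with the following properties, where*

$$V_g(e)=\sup_{\text{mean-only}}\ \inf_H\ \mathbb E\,P_H(C_{\widehat\pi}\le d+e).$$

*(a) The mean work of each feasible plan does not depend on $H$.*

*(b) For every $H$ and integer $0\le e<g/2$, the maximum of $P_H(C_\pi\le d+e)$ over feasible plans is $1/2$.*

*(c) One randomized policy, using no histories, has completion probability $V_g(e)$ for every $H$ and every $e$.*

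*(d) For integer $e$,*

$$V_g(e)\le\exp[-gD(e/g\|1/4)]\qquad(0\le e<g/4),$$

$$0\le\tfrac12-V_g(e)\le\tfrac12\exp[-gD(e/g\|1/4)]\qquad(g/4<e<g/2).$$

*(e) For $0<\delta<1$, any $s\ge\lceil\log_2(g(g+1)/(2\delta))\rceil$ histories yield, with probability at least $1-\delta$, one plan that is optimal for all integers $0\le e<g/2$.*

For the laws constructed below, the first bound in (d) holds with an extra factor $1/2$, and (e) holds with one history and probability one.

**Why a plan is a choice of $g$ inputs.** Fix $g\le N\le2g$. Call the inputs $1,3,\dots,2N-1$ *candidates*, and identify them with $[N]$. In all our masks, the remaining inputs of $[1,4g]$ change and the *suffix* $[4g+1,8g]$ does not. A mask is therefore specified by its set $X\subseteq[N]$ of changed candidates.

Every even input up to $4g$ changes, so a valid record is either a candidate leaf or lies within the suffix. Let $S$ be the set of candidates whose leaves are records. Let $\sigma$ count the nodes in the union of the subtrees of suffix records. Then (1) reads

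$$C_\pi(X)=n-\sigma-|S\setminus X|. \tag{2}$$

The nodes counted by $\sigma$ form disjoint full binary trees with at most $4g$ leaves in total. Hence $\sigma\le8g-1$.

For a $g$-set $R\subseteq[N]$, let $\pi_R$ use a tree in which the suffix is a subtree, and save that subtree's root and the leaves in $R$. It has $g+1$ records and Build cost $(8g-1)+g=b$. Since $n=16g-1$,

$$C_{\pi_R}(X)=d+|R\cap X|. \tag{3}$$

Every feasible plan is *dominated* by some $\pi_R$, meaning that $\pi_R$ does no more work for any $X$. If $|S|\le g$, take $R\supseteq S$ in (2). Otherwise $S$ uses all the records, so the plan skips at most $g+1\le8g-1$ nodes and any $R$ will do.

**One tail estimate.** The following lemma gives both sides of the transition.

**Lemma 2** (Independent blocks)**.** *Partition a finite set into blocks. Let $K$ be a random subset containing each element with probability $1/4$, whose intersections with the blocks are independent and have size at most one. For any fixed $g$-set $R$, put $Y=|R\cap K|$. Then $\exp[-gD(e/g\|1/4)]$ bounds $\mathbb P(Y\le e)$ when $0\le e<g/4$, and bounds $\mathbb P(Y\ge e)$ when $g/4<e<g$.*

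*Proof.* Suppose $R$ has $r_i$ elements in block $i$. For $z\ge0$, independence and Bernoulli's inequality give

$$\mathbb Ez^Y=\prod_i\Big(1+r_i\frac{z-1}4\Big)\le\prod_i\Big(1+\frac{z-1}4\Big)^{r_i}=\Big(\frac{3+z}4\Big)^g.$$

Take $z=3e/(g-e)$, which is below one in the first case and above one in the second. By Markov's inequality, the relevant tail is at most

$$z^{-e}\Big(\frac{3+z}4\Big)^g=\exp[-gD(e/g\|1/4)].$$

For $e=0$, read $0^0=1$, so that $\mathbb E0^Y=\mathbb P(Y=0)$. □

**Proof of Theorem 1.** Put $k=\lfloor g/2\rfloor$ and $N=4k$. Since $g\ge2$, we have $g\le3k$. For each $k$-set $K\subseteq[N]$, define a law by

$$X=K\quad\text{or}\quad X=[N]\setminus K,\qquad\text{each with probability }\tfrac12.$$

There are $\binom{4k}k\le\binom{2g}k\le\binom{2g}g$ such laws. List them as $(P_H)$, each at least once. Repetition affects none of the assertions.

*(a)* Each candidate changes with probability $1/2$. By (2), the mean work is $n-\sigma-|S|/2$ under every law.

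*(b)* Every $g$-set has at least $g-k\ge g/2>e$ elements outside $K$. By (3) and domination, every feasible plan fails on $X=[N]\setminus K$. Since $g\le3k$, some $g$-set $R$ avoids $K$. The plan $\pi_R$ completes on $X=K$ for every $e\ge0$.

*(c)* By (3), the completion probability of $\pi_R$ under the law of $K$ is unchanged when one permutation of $[N]$ is applied to both $R$ and $K$. Its average over $R$ is therefore the same for each $K$, and its average over $K$ is the same for each $R$. Both equal the overall average, which we call $v(e)$.

Choosing $R$ uniformly attains $v(e)$ under every law. Conversely, by (a), a mean-only procedure has the same output distribution under every law. By domination, its completion probability averaged over $K$ is at most $v(e)$. Thus $V_g(e)=v(e)$.

*(d)* For $e<g/2$, the proofs of (b) and (c) show that

$$V_g(e)=\tfrac12\,\mathbb P(|R\cap K|\le e),\qquad R\text{ uniform}. \tag{4}$$

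This holds for every $K$, so it also holds for a random $K$ independent of $R$. Split $[N]$ into $k$ blocks of four, and let $K$ take one uniform element from each block independently. Lemma 2, applied conditionally on $R$, gives both bounds with the factor $1/2$.

*(e)* One history shows either $K$ or its complement, and its size, $k$ or $3k$, tells which. Return the plan from (b). □

## 4 THE SAME ARGUMENT COVERS THE ORIGINAL LAWS

Anonymous (2026) uses $N=2g$ and pairwise distinct laws. The candidates in $H$ change together on one fair coin, and each other candidate has its own fair coin. Equivalently, draw a uniform subset $K$ of $[N]\setminus H$, and let an independent fair coin choose between $X=K$ and $X=K\cup H$. Blocks of two now replace blocks of four.

**Proposition 3** (Original family)**.** *These laws also satisfy (a)–(e). In (e), $s\ge\log_2((g+1)/\delta)$ histories suffice.*

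*Proof.* The proofs of (a) and (c) used only fair marginals and permutation symmetry, so they apply with $H$ as the hidden set.

For (b), the set $X$ has the same law as its complement, and their overlaps with $R$ sum to $g$. When $e<g/2$, at most one of the two completes. The optimum is therefore at most $1/2$, and $\pi_H$ attains it.

For (d), take $R$ uniform and put $Y=|R\cap K|$. We always have $X\supseteq K$, and $X=K$ on one side of the coin. By (c),

$$\tfrac12\,\mathbb P(Y\le e)\le V_g(e)\le\mathbb P(Y\le e)$$

for every $H$. Split $[N]$ into $g$ pairs, and let $H$ take one uniform element from each pair independently. Then $K$ satisfies the hypotheses of Lemma 2. This gives both exponential bounds, and (b) gives $V_g(e)\le1/2$.

For (e), return $\pi_R$ for any $g$-set $R$ whose members have equal change bits in each history. The set $H$ qualifies. If its complement qualifies, two fixed outsiders agree in all $s$ histories. If any other set qualifies, one of the $g$ outsiders agrees with $H$ in all of them. Each of these $g+1$ events has probability $2^{-s}$, so the error probability is at most $(g+1)2^{-s}$. Finally, $g+1\le g(g+1)/2$. □

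The improved history count is also implicit in the identification formula of Anonymous (2026, Appendix H.7).

## 5 LEARNING A PREPARATION BY COUNTING WORDS

This section is independent of Theorem 1. The existing proof of the learning bound combines a count of interval structures with a growth bound for halfspaces, and then solves an implicit inequality. Because costs are integers, a single count is enough.

**Theorem 4** (History complexity; Anonymous, 2026, Theorem 3, with an explicit constant)**.** *For integers $M\ge1$ and $0\le d\le L<n$, put $\Delta=L-d$ and $B=2+d/M+\Delta$. The indicators $\mathbf 1\{C_\pi\le L\}$ of feasible plans have VC dimension at most $6M\log_2B$.*

*Consequently, for an absolute constant $c$ and $\epsilon,\delta\in(0,1)$, maximizing empirical completion on $s\ge c[M\log_2B+\ln(1/\delta)]/\epsilon^2$ histories has regret at most $\epsilon$ with probability at least $1-\delta$. For any $s\ge1$, expected regret is $O(\min\{1,\sqrt{M\log B/s}\})$. An empirical optimization error $\tau$ increases either bound by at most $\tau$.*

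*Proof.* Assign each node to the lowest record at or above it, if there is one. Let $w_v\ge1$ nodes be assigned to record $v$, and let $a$ be unassigned. Feasibility gives $a\ge d$. A node is skipped exactly when it has an assigned record and that record is valid. Completion on $J$ is thus equivalent to

$$(a-d)+\sum_{v\in A}w_v\mathbf 1\{J\cap I_v\ne\varnothing\}\le\Delta. \tag{5}$$

Suppose $t\ge1$ masks are shattered, and let $Z$ be their union. Some plan completes on all of them. In that plan, each leaf in $Z$ is unassigned or, by (5), is assigned to a record with $w_v\le L-a$. Hence

$$|Z|\le a+M(L-a)\le d+M\Delta.$$

Now encode an arbitrary feasible plan. Write the inputs in order and put a pair of brackets around each record's interval. Label its opening bracket with $\min(w_v,\Delta+1)$. Erase the inputs outside $Z$, and append empty pairs labelled $1$ until there are $M$ pairs. By (5), this word and the number $\min(a-d,\Delta+1)$ determine completion on every $J\subseteq Z$.

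The word has length $|Z|+2M\le MB$. Each bracket is one of $\Delta+2$ symbols, and the extra number has $\Delta+2$ possible values. Therefore

$$2^t\le\binom{MB}{2M}(\Delta+2)^{2M+1}\le\Big(\frac{\mathrm eB}2\Big)^{2M}B^{3M}\le B^{6M},$$

where the last step uses $\mathrm e/2\le\sqrt2\le\sqrt B$.

For the consequences, use uniform convergence (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). For a class of VC dimension at most $t\ge1$, a sample of size $O((t+\ln(1/\delta))/\epsilon^2)$ makes all empirical frequencies $\epsilon$-accurate with probability at least $1-\delta$. Regret is at most $\tau$ plus twice the largest deviation. Integrating the tail bound gives the expected regret. □

The node assignment, the plan completing all shattered masks, bracket counting and cost clipping each appear in Anonymous (2026, Sections 3–4 and Appendices F–G). The new step is to put the clipped costs into the code, which removes the halfspace argument.

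## 6 DISCUSSION AND LIMITATIONS

The table shows what the two-mask construction removes from the proof of Theorem 1.

| Step | Earlier proof | Section 3 |
|---|---|---|
| Equal means | Component identity and interval characterization | Expectation of (2) |
| Informed optimum | Work distribution and its symmetry | The larger mask always fails |
| Minimax value | Hypergeometric mixture of binomial tails | One overlap probability |
| Generating function | Subset expansion, reflection and binomial thinning | Bernoulli's inequality |
| Recovery | Collision bound for logarithmically many histories | The size of one history |

The two families obey the same stated bounds, but their exact values $V_g(e)$ differ. Recovery from one history is specific to the two-mask family. We do not revisit the other results of Anonymous (2026), including its information characterization, Gaussian window, full-support extension and learning lower bounds. The count in Section 5 needs integer costs, so it does not replace that paper's argument for real-valued reuse fees.

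## AI USE STATEMENT

This paper was written by a language model. Its proofs were checked by derivation only, without computation or formal verification.
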